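# Stochastic Approximation with Non-Euclidean Projections and the Limits of Imposing Convexity in the Max Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic approximation method that estimates the mean of a random vector by updating one component at a time and projecting onto a convex set known to contain the mean. Kunnumkal and Topaloglu proved convergence for a max-norm projection onto the increasing vectors and named convexity as the next property to exploit. We determine how far their theorem extends to convex vectors on $n$ equally spaced points. For $n\le 4$, an explicit choice of max-norm projection converges almost surely under their assumptions. For $n\ge5$, no choice has this guarantee, even one that knows the true mean. With suitable bounded independent noise, a nonuniform periodic order of updates and a suitable starting point, every component stays a fixed distance above its target forever, with probability arbitrarily close to one. The example carries over to Q-learning. We also show that, among smooth and strictly convex norms in dimension at least four, convergence holds for all closed convex sets if and only if the norm is a weighted Euclidean norm.

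---

A learning algorithm often has qualitative information about its target, such as monotonicity or convexity. A simple way to use this information is to replace each iterate by a nearest vector of the right shape. In the Euclidean norm, this step never increases the distance to the target. In other norms it can, and convergence requires a separate argument.

Kunnumkal and Topaloglu [2010] give such an argument for the max norm and the increasing vectors. They choose one of the nearest points by an explicit formula and prove almost sure convergence under the usual step size conditions, with no restriction on the relative frequencies at which components are updated. They then apply the result to Q-learning. They close by asking about other structural properties, and they single out convexity because of its role in inventory control and revenue management.

In this paper, we ask whether their theorem survives a change of the constraint or of the norm. The obstruction that we find comes from the noise. Near the boundary of the constraint set, the projection can retain more of an upward fluctuation than of a downward one. The resulting drift is proportional to the step size, just like the drift toward the mean, so decreasing the step size does not remove it. Max-norm projections pose an additional difficulty because they are far from unique. To rule out every choice, we arrange the updates so that the iterate repeatedly returns to an affine vector, where the projection is almost completely determined.

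The closest earlier results are positive. Powell, Ruszczyński and Topaloglu [2004] impose convexity through Euclidean projections of a vector of slopes. They observe samples of the slopes, so their constraint is monotonicity. We observe samples of the values, as Q-learning does. Kunnumkal and Topaloglu [2008] and Jiang and Powell [2015] prove convergence for other ways of imposing monotonicity on value functions. Kushner and Yin [2003] cover the general theory of constrained stochastic approximation. To our knowledge, neither the convexity question for the max norm nor the classification of norms has been settled.

We also draw on approximation theory. The description of a best convex approximation as a shifted greatest convex minorant is due to Ubhaya [1979]. Characterizing inner product spaces through nearest points is a classical theme, and our classification ends with a theorem of James [1947]. The new work there is to derive the hypothesis of that theorem from an algorithm whose updates are along coordinate directions only. A recent negative result in a similar spirit is that of Boudou, Le Bars, Gupta and Bellet [2026], which concerns non-affine aggregation of gradients.

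Our contributions are as follows. 1) We show that max-norm projections onto the convex vectors can be chosen to guarantee convergence if and only if $n\le4$. 2) For every $n\geq 5$ and every discount factor, we give a problem with strictly convex Q-factors on which Q-learning fails under all such projections. 3) For $n\ge4$, we show that the weighted Euclidean norms are the only smooth and strictly convex norms that work for all closed convex sets.

Section 1 describes the method. Section 2 treats convexity and Q-learning, and Section 3 treats other norms.

## 1 The Stochastic Approximation Method

We write $v(j)$ for the $j$th component of $v\in\mathbb R^n$, $e_j$ for the $j$th unit vector, $e$ for the vector of ones and $\mathbf 1(\cdot)$ for the indicator function. Fix a norm $\|\cdot\|$ and a closed convex set $\mathcal K$ that contains the vector $\theta$ to be estimated.

**Algorithm 1**

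(1) Choose $v_1\in\mathcal K$ and set $k=1$.

(2) Given an index $J_k$, a sample $\eta_k$ and a step size $\alpha_k$, set
$$z_k=v_k+\alpha_k\,[\eta_k(J_k)-v_k(J_k)]\,e_{J_k}.$$

(3) Choose $v_{k+1}\in\operatorname{argmin}_{w\in\mathcal K}\|z_k-w\|$.

(4) Replace $k$ by $k+1$ and return to Step 2.

A *selection rule* is any measurable way of making the choice in Step 3 without seeing future samples. It may be randomized, and it may depend on the history, on $\theta$ and on the distribution of the samples.

Let $\mathcal F_k$ be the history at the start of iteration $k$, and let $\xi_k=\eta_k(J_k)-\theta(J_k)$. We use the assumptions of Kunnumkal and Topaloglu [2010], with $\mathcal K$ as the constraint set.

**(A1)** We have $\theta\in\mathcal K$, $\mathbb E\{\xi_k\mid\mathcal F_k,J_k\}=0$ and $\mathbb E\{\xi_k^2\mid\mathcal F_k,J_k\}\le A$ for a constant $A$.

**(A2)** The step size $\alpha_k$ is positive and $\mathcal F_k$-measurable.

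**(A3)** We have $\sum_k\mathbb E\{\alpha_k^2\}<\infty$, and $\sum_k\alpha_k\mathbf 1(J_k=j)=\infty$ with probability one (w.p.1) for every $j$.

These assumptions imply that, w.p.1, $\alpha_k\to0$ and the martingale $\sum_k\alpha_k\xi_ke_{J_k}$ converges. Since $v_k$ is a candidate in Step 3, we also have
$$\|v_{k+1}-v_k\|\le2\,\|z_k-v_k\|.\tag{1}$$

A *weighted Euclidean norm* has the form $\|v\|^2=\sum_j\mu_jv(j)^2$ with all $\mu_j>0$. The first lemma records the benchmark for these norms. The second is the probabilistic tool for our counterexamples. Both are proved by standard arguments in the appendices.

**Lemma 1** *If the norm is weighted Euclidean and (A1)–(A3) hold, then $v_k\to\theta$ w.p.1.*

**Lemma 2** *Let $\{f_t\}$ be adapted to $\{\mathcal H_t\}$, let $\tau$ be a stopping time, and let $c,b_0,b_1,\ldots$ be positive constants with $f_0\ge c$. Assume that the following hold on $\{t<\tau\}$.*

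(1) *If $f_t>2c$, then $f_{t+1}\ge c$.*

(2) *If $f_t\le2c$, then $\mathbb E\{f_{t+1}-f_t\mid\mathcal H_t\}\ge0$ and $|f_{t+1}-f_t|\le b_t$.*

*Then $\mathbb P\{\tau<\infty,\ f_\tau\le0\}\le4c^{-2}\sum_tb_t^2$.*

## 2 Max-Norm Projections onto the Convex Vectors

In this section, $\|\cdot\|$ is the max norm and $\mathcal K$ is
$$\mathcal C_n=\{v\in\mathbb R^n: v(j-1)-2v(j)+v(j+1)\ge0\text{ for }1<j<n\}.$$
A vector is *affine* if all of these inequalities are equalities, and *strictly convex* if all are strict.

**Proposition 3**

(1) *If $n\le4$, then there is a selection rule, depending only on $z_k$, under which (A1)–(A3) imply $v_k\to\theta$ w.p.1.*

(2) *If $n\ge5$, then there are a periodic sequence $\{J_k\}$ visiting every index, a bounded random vector $\zeta$ with mean zero, and constants $\delta,C>0$, all depending only on $n$, with the following property.*

*Take any $\theta\in\mathcal C_n$. Let $\ell$ be the affine vector that agrees with $\theta$ at $1$ and $n$, and take any $\sigma>0$ with $\sigma\ge\|\theta-\ell\|$. Let $v_1=\ell+2\sigma e$, and let the $\eta_k$ be independent copies of $\theta+\sigma\zeta$. Let the step sizes be positive and deterministic, with $|\alpha_{k+1}/\alpha_k-1|\le\delta$ and $\sum_k\alpha_k^2\le\delta$. Then, under every selection rule,*
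$$\mathbb P\{v_k\ge\theta+\sigma e\text{ for all }k\}\ \ge\ 1-C\sum_k\alpha_k^2.$$

For example, Part 2 applies to $\alpha_k=(k+k_0)^{-\rho}$ with $1/2<\rho\le1$ and $k_0$ large. Then (A1)–(A3) hold, and the probability tends to one as $k_0\to\infty$. By Lemma 1, both the Euclidean method and the unprojected method converge on the same data. The mean may be strictly convex, so the failure does not require $\theta$ to lie on the boundary of $\mathcal C_n$.

Section 2.1 describes the projections. Sections 2.2 and 2.3 prove Parts 2 and 1, respectively.

### 2.1 Preliminary Results

The greatest convex minorant $f$ of a vector $z$ agrees with $z$ at $1$ and $n$, and it is affine between consecutive indices at which it agrees with $z$. The next lemma adds to the formula of Ubhaya [1979] the observation that part of the projection is forced.

**Lemma 4** *Let $z\notin\mathcal C_n$, and let $z-f$ attain its maximum $2d$ at $j$. Let $i<j<l$ be the nearest indices on either side of $j$ at which $f=z$. Then the distance from $z$ to $\mathcal C_n$ is $d$, and every projection of $z$ equals $f+de$ on $\{i,\ldots,l\}$.*

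**Proof** The convex vector $f+de$ is within $d$ of $z$. Suppose that $w\in\mathcal C_n$ is within $d'$ of $z$. The vector $w-f-d'e$ is convex on $\{i,\ldots,l\}$ and nonpositive at both ends, so it is nonpositive on this interval. Its value at $j$ is at least $2d-2d'$. Hence $d'\ge d$. If $d'=d$, then it vanishes at the interior index $j$, and therefore on the whole interval. □

For the rest of Sections 2.1 and 2.2, let $n\geq 5$ and $m=n-1$.

**Lemma 5** *Let $v$ be affine, let $h>0$, and let $w$ be any projection of $z$.*

(1) *If $z=v+he_2$, then $w=v+\frac h2e$.*

(2) *If $z=v-he_1$, then $w$ is affine, with*
$$w(1)=v(1)-\frac{m+1}{2m}\,h,\qquad w(n)=v(n)+\frac{m-1}{2m}\,h.$$

(3) *If $z=v-he_2$, then $w=\hat w+\gamma he_1$, where $\frac2{m-1}\le\gamma\le\frac m{m-1}$ and $\hat w$ is affine, with*
$$\hat w(1)=v(1)-\frac{m+2}{2(m-1)}\,h,\qquad \hat w(n)=v(n)+\frac{m-2}{2(m-1)}\,h.$$

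**Proof** We may subtract $v$ and assume that $v=0$.

In Part 1, we have $f=0$ and $d=h/2$. Lemma 4 gives $w=de$ on $\{1,2,3\}$. At the other indices, convexity gives $w(j)\ge d$, and $\|w-z\|=d$ gives $w(j)\le d$.

In Part 2, we have $f(j)=-h(n-j)/m$ and $2d=h(m-1)/m$. Lemma 4 gives $w=f+de$ at every index.

In Part 3, we have $f(j)=-h(n-j)/(m-1)$ for $j\ge2$ and $2d=h(m-2)/(m-1)$. Lemma 4 gives $w=f+de$ on $\{2,\ldots,n\}$. The affine extension $\hat w$ of this piece has $\hat w(1)=d-hm/(m-1)$. The range of $\gamma$ follows from $|w(1)|\le d$. □

Reversing the indices gives the corresponding statements at $n-1$ and $n$.

The next lemma shows that lowering the first component repeatedly makes the iterate affine, whatever the selection rule does. Define
$$G(v)=v(n)+(n-2)\,v(1)-(n-1)\,v(2).$$
On $\mathcal C_n$, this quantity is nonnegative, and it vanishes exactly on the affine vectors.

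**Lemma 6** *If $v\in\mathcal C_n$, $h>0$ and $w$ is any projection of $v-he_1$, then $G(w)\le\max\{G(v)-h/(n-2),\,0\}$.*

**Proof** Let $z=v-he_1$, so that $G(z)=G(v)-(n-2)h$. If $z$ is convex, then $w=z$ and we are done.

Otherwise, since $z$ is convex on $\{2,\ldots,n\}$, we have $i=1$ in Lemma 4. The vector $z-f$ is convex on $\{2,\ldots,l\}$ and vanishes at $l$, so its maximum is attained at $2$. By the convexity of $v$,
$$2d=z(2)-\frac{(l-2)z(1)+z(l)}{l-1}\le\frac{l-2}{l-1}\,h.$$
If $l=n$, then $w$ is affine and $G(w)=0$. If $l\le n-1$, then
$$G(w)\le G(z)+2(n-1)d\le G(v)-(n-2)h+\frac{(n-1)(n-3)}{n-2}\,h=G(v)-\frac h{n-2}.\qquad\square$$

### 2.2 Nonconvergence Proof for Five or More Points

The problem is invariant under adding an affine vector and under positive scaling. We may therefore assume that $\ell=0$ and $\sigma=1$. Then $\theta(1)=\theta(n)=0$, $-e\le\theta\le0$ and $v_1=2e$.

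We choose a small $p>0$, then a large integer $N$, and finally a small $\delta$. Each of $\zeta(2)$ and $\zeta(n-1)$ equals $-N$ with probability $1-p$ and $N(1-p)/p$ with probability $p$. The other components of $\zeta$ are zero. One period of $\{J_k\}$ is
$$2,\ \underbrace{1,\ldots,1}_{N},\ n-1,\ \underbrace{n,\ldots,n}_{N},\ 3,4,\ldots,n-2,\ \underbrace{1,\ldots,1}_{\lceil\sqrt N\rceil}.$$

Put $\epsilon=N^{-1/2}$. Constants in $O(\cdot)$ depend only on $n$ and $p$. Let $\alpha$ be the first step size in a period, and put $\beta=N\alpha$. We take $\delta$ so small that, in every period, $\beta\le\epsilon$ and all step sizes lie in $[(1-\epsilon)\alpha,(1+\epsilon)\alpha]$.

Consider a period that starts from an affine vector whose first and last components $a$ and $b$ satisfy
$$a>1.4,\qquad b>1.4,\qquad3.7<a+b<2m+1.\tag{2}$$
The period has $O(N)$ updates. Two of the samples used are $O(N)$ and the rest are $O(1)$. By (1) and induction over the updates, the iterate stays within $O(\beta)$ of its starting value. For large $N$, it is therefore at least $e\ge\theta+e$ throughout the period.

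*The period ends at an affine vector.* The update at index $2$ has increment $\beta[(1-p)/p+O(\epsilon)]$ with probability $p$, and increment $-\beta[1+O(\epsilon)]$ otherwise. The next $N$ updates are all downward, and their total size is $\beta[a+O(\epsilon)]$.

After an upward increment, the iterate is affine by Lemma 5(1), and Lemma 5(2) applies to each of these $N$ updates.

After a downward increment of size $h$, the iterate is $\hat w+\gamma he_1$ as in Lemma 5(3). The updates at index $1$ first use up the excess $\gamma h$ without violating convexity. They use up all of it, because $\gamma\le4/3$ and $a>1.4$. Lemma 5(2) applies to the remainder, including the remaining part of the update that exhausts the excess. The formulas in that lemma are linear in the size of the update. Thus the combined effect on $\hat w$ is that of one update of size $\beta[a-\gamma+O(\epsilon)]$.

In both cases, the iterate is affine again. The same reasoning applies to the updates at $n-1$ and $n$.

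The updates at $3,\ldots,n-2$ then move the iterate by $O(\alpha)$, so that $G=O(\alpha)$. Each of the last $\lceil\sqrt N\rceil$ updates is downward and has size at least $\alpha/2$. For large $N$, Lemma 6 shows that they restore $G=0$. Together, these last two groups of updates move the iterate by only $O(\alpha\sqrt N)=O(\epsilon\beta)$.

*The expected change over a period.* Let $\Delta a$ and $\Delta b$ be the changes in the two end values. All expectations are conditional on the history at the start of the period. Let $\bar\gamma$ and $\bar\gamma'$ be the means of the coefficient in Lemma 5(3), given a downward increment at $2$ and at $n-1$, respectively. Both lie in $[\frac2{m-1},\frac m{m-1}]$ under every selection rule. Adding the contributions above gives
$$\frac{\mathbb E\{\Delta a\}}\beta=1-\frac{m+2}{2(m-1)}+\frac{m-2}{2(m-1)}-\frac{m+1}{2m}(a-\bar\gamma)+\frac{m-1}{2m}(b-\bar\gamma')+r.\tag{3}$$
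The first term comes from the upward increments at $2$ and $n-1$, each of which contributes $(1-p)/2$. The next two terms come from the downward increments at these indices. The two terms after them come from the runs at $1$ and $n$.

The remainder satisfies $|r|\le c_np+O(\epsilon)$, where $c_n$ depends only on $n$. We choose $p$ and then $N$ so that $|r|\le1/(20m)$. The symmetric formula holds for $\Delta b$. Substituting the bounds on $\bar\gamma$ and $\bar\gamma'$, we obtain
$$\frac{\mathbb E\{\Delta a\}}\beta\ge\frac{m-2.1-(m+1)a+(m-1)b}{2m},\tag{4}$$
$$\frac{2m-4.1-(a+b)}m\le\frac{\mathbb E\{\Delta a+\Delta b\}}\beta\le\frac{2m+0.1-(a+b)}m.\tag{5}$$

*The iterates remain in the region.* Consider the four slacks in (2), namely
$$a-1.4,\qquad b-1.4,\qquad a+b-3.7,\qquad2m+1-a-b.$$
Within the region, each slack has a nonnegative expected change whenever it is at most $0.2$. Indeed, if $a\le1.6$, then $b>2.1$, and the numerator in (4) is at least $1.5m-5.8>0$. The second slack is symmetric. If $a+b\le3.9$, then the left side of (5) is nonnegative because $m\ge4$. If $a+b\ge2m+0.8$, then the right side of (5) is negative.

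Each slack starts above $0.1$ and changes by $O(\beta)\le0.1$ in a period. Let $\tau$ be the first period at whose start (2) fails. By induction, all earlier periods start from affine vectors, so the preceding estimates apply to them. Applying Lemma 2 with $c=0.1$ to each slack gives
$$\mathbb P\{\tau<\infty\}\le O(N^2)\sum_k\alpha_k^2.$$
On $\{\tau=\infty\}$, we have $v_k\ge\theta+e$ for all $k$. This proves Part 2 of Proposition 3. □

All projections that can occur before $\tau$ lie in a fixed bounded set. The conclusion therefore persists if we add sufficiently wide bounds $L\le v(j)\le U$ to the constraint.

### 2.3 Convergence Proof for at Most Four Points

For $n\le2$, there is no constraint. For $n=3$, Lemma 4 shows that the projection moves a nonconvex $z$ in the direction $(1,-1,1)$ until it is affine. This is the projection for the norm with $\|v\|^2=v(1)^2+2v(2)^2+v(3)^2$. Lemma 1 covers both cases.

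Let $n=4$ and $z\notin\mathcal C_4$. Lemma 4 fixes all but at most one component of the projection $w$. Our rule leaves that component unchanged if the result is convex. Otherwise, it raises the component just enough to make $w$ affine. Since $f+de$ is convex, the increase is at most $d$, so $w$ is a projection.

Up to reversal of the indices, the correction $r=(w-z)/d$ has one of the forms
$$(1,-1,1,t)\ \text{ with }0\le t\le1,\qquad(1,-1,t,1)\ \text{ with }|t|\le1.\tag{6}$$
In the first case, $w$ is affine on $\{1,2,3\}$, and it is affine everywhere if $t>0$. In the second case, $w$ is affine.

Let $\mathcal G$ consist of the six linear forms
$$x(2)+x(3),\quad x(2)-x(4),\quad x(3)-x(1),\quad-x(1)-x(2),\quad-x(3)-x(4),\quad-x(1)-x(4)\tag{7}$$
and the eight linear forms
$$\pm\tfrac65x(2),\quad\pm\tfrac65x(3),\quad-\tfrac65x(1),\quad-\tfrac65x(4),\quad\tfrac14x(1),\quad\tfrac14x(4).\tag{8}$$
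This family is invariant under reversal. Put $V(x)=\max_{g\in\mathcal G}g(x)$, so that $V(x)\ge\|x\|/4$. We say that $g$ is *leading* at $x$ if $g(x)>0.9\,V(x)$.

**Lemma 7** *Let $g\in\mathcal G$ and $\theta\in\mathcal C_4$.*

(1) *If $g$ is leading at $x$ and $g(e_j)\ne0$, then $g(e_j)\,x(j)\ge V(x)/15$.*

(2) *If $w$ is the selected projection of $z$ and $g$ is leading at $w-\theta$, then $g(w)\le g(z)$.*

**Proof** Part 1 is immediate for the forms in (8). By (8), each term of a form in (7) is at most $\frac56V(x)$. If the two terms add up to more than $0.9\,V(x)$, then each exceeds $V(x)/15$.

For Part 2, we may assume that $w\ne z$. We suppose that $g(r)>0$ and show that $g$ is not leading at $x=w-\theta$. Substitution shows that every form in (7) is nonpositive on the vectors in (6) and on their reversals. We also have $r(1)\ge0$ and $r(4)\ge0$. Up to reversal, $g$ must therefore be $\frac14x(1)$, $-\frac65x(2)$ or $\frac65x(3)$.

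None of these three forms is positive at $(0,1,-1,1)$. For every other correction, $w$ is affine on $\{1,2,3\}$. The convexity of $\theta$ then gives $x(1)+x(3)\le2x(2)$, and hence
$$\begin{aligned}
x(1)&\le2x(2)-x(3)\le\tfrac52V(x),\\
-3x(2)&\le[-x(1)-x(2)]-x(3)\le\tfrac{11}6V(x),\\
4x(3)&\le2[x(2)+x(3)]+[x(3)-x(1)]\le3V(x).
\end{aligned}$$
The three forms are thus at most $\frac58V(x)$, $\frac{11}{15}V(x)$ and $\frac9{10}V(x)$, respectively. □

Put $x_k=v_k-\theta$. Fix a sample path on which $\alpha_k\to0$, the series $\sum_k\alpha_k\xi_ke_{J_k}$ converges, and the divergence conditions in (A3) hold. By (1),
$$|g(x_{k+1})-g(x_k)|\le o(1)\,[1+V(x_k)].\tag{9}$$
If $g$ is leading at both $x_k$ and $x_{k+1}$, then Lemma 7 gives
$$g(x_{k+1})\le g(x_k)+\alpha_k\xi_k\,g(e_{J_k})-\frac{\alpha_k}{15}\,\mathbf 1(g(e_{J_k})\ne0)\,V(x_k).\tag{10}$$

Suppose first that $V(x_k)$ is unbounded. Choose $k$ such that $B=V(x_k)=\max_{i\le k}V(x_i)$ is large, and choose $g$ with $g(x_k)=B$. Let $l<k$ be the last index with $g(x_l)\le0.9B$. Then $g$ is leading at $x_{l+1},\ldots,x_k$, and $l\to\infty$ as $B\to\infty$. We apply (9) at $l$ and sum (10) from $l+1$ to $k-1$. This gives $B\le0.9B+o(1)(1+B)$, a contradiction.

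Thus $B=\limsup_kV(x_k)$ is finite. Suppose that $B>0$. For large $k$, any $g$ with $g(x_k)>0.92B$ is leading at $x_k$. By (10) and (A3), the sequence $g(x_k)$ cannot remain above $0.92B$ forever. By (9) and (10), it is at most $0.92B+o(1)$ during late excursions above this level. Hence $\limsup_kg(x_k)\le0.92B$ for every $g\in\mathcal G$, which contradicts the definition of $B$. Therefore $x_k\to0$, and Proposition 3 is proved. □

### 2.4 Application to the Q-Learning Algorithm

Consider a Markov decision problem with one action, costs $c(j,s)$ and discount factor $\lambda$. Q-learning with projections is Algorithm 1 with $\eta_k(J_k)$ replaced by $c(J_k,S_k)+\lambda v_k(S_k)$, where $S_k$ is a sampled successor of the state $J_k$.

**Corollary 8** *For every $n\ge5$ and $\lambda\in[0,1)$, there are such a problem with $n$ states and strictly convex Q-factors $\theta$, a periodic sequence $\{J_k\}$ visiting every state, and a convex initial approximation with the following property. If $\alpha_k=1/(k+k_0)$, then under every selection of max-norm projections onto $\mathcal C_n$,*
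$$\mathbb P\{v_k\ge\theta+e\text{ for all }k\}\ge1-O(1/k_0),$$
*where the constant depends only on $n$ and $\lambda$.*

**Proof** Take a strictly convex $\theta$ normalized as in Section 2.2, and take $v_1=2e$. Each state $j\notin\{2,n-1\}$ returns to itself at cost $(1-\lambda)\theta(j)$. Each state $j\in\{2,n-1\}$ moves to state $1$ with probability $1-p$ at cost $\theta(j)-(1-\lambda)N$. It moves to state $n$ with probability $p$ at cost $\theta(j)+(1-\lambda)N(1-p)/p$. Since $\theta(1)=\theta(n)=0$, the vector $\theta$ solves the optimality equation.

The increment at a state of the first kind is $(1-\lambda)\alpha_k[\theta(j)-v_k(j)]$. While the iterate is bounded, the increment at a state of the second kind is $(1-\lambda)\alpha_k[\zeta(j)+O(1)]$. Section 2.2 uses only these facts about the increments. It therefore applies with step sizes $(1-\lambda)\alpha_k$ and with constants that also depend on $\lambda$. □

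## 3 Projections with Respect to Other Norms

We now let the norm be smooth, meaning differentiable away from the origin, and strictly convex. Projections are then unique.

**Proposition 9** *For a smooth and strictly convex norm on $\mathbb R^n$ with $n\ge4$, the following are equivalent.*

(1) *The norm is weighted Euclidean.*

(2) *For every closed convex set $\mathcal K$, (A1)–(A3) imply that $v_k\to\theta$ w.p.1.*

(3) *We have $v_k\to0$ w.p.1 from every $v_1\in\mathcal K$ in all instances of the following kind. The set $\mathcal K$ is a line through the origin or a two-dimensional half-plane bounded by such a line. The samples are independent, identically distributed and bounded, with mean zero. The sequence $\{J_k\}$ is periodic and visits every index, and $\alpha_k=1/(k+k_0)$ with $k_0\geq 0$.*

In particular, the guarantee fails for every $\ell_q$ norm with $1<q<\infty$ and $q\ne2$.

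Lemma 1 shows that the first statement implies the second, which clearly implies the third. For the rest of the section, we assume the third statement and derive the first.

### 3.1 Preliminary Results

Let $P_S$ be the projection onto a subspace $S$. For $u\ne0$, define $c_u(z)$ by $P_{\operatorname{span}\{u\}}z=c_u(z)\,u$. These maps need not be linear, but they satisfy
$$P_S(az+s)=aP_Sz+s\qquad\text{for }a\in\mathbb R,\ s\in S.$$
By uniqueness and compactness, the projection onto a subspace or a half-plane depends continuously on the point and on the basis that defines the set. Put $H_j=\{u:u(j)=0\}$.

**Lemma 10** *If $u\in H_j\setminus\{0\}$, then $c_u(e_j)=0$. If a subspace $S$ is not contained in $H_j$, then $(P_Se_j)(j)>0$.*

**Proof** Suppose that $c_u(e_j)\ne0$. A small change in the $j$th component of $u$ gives a vector $u'$ with $u'(j)\,c_{u'}(e_j)<0$. Run Algorithm 1 on the line spanned by $u'$, with $\eta_k=0$ and $v_1=u'$. Then
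$$v_{k+1}=[1-\alpha_k\,u'(J_k)\,c_{u'}(e_{J_k})]\,v_k.$$
If $j$ occurs often enough in the period, then the sum of $u'(J_k)\,c_{u'}(e_{J_k})$ over a period is negative. For large $k_0$, the iterates diverge, a contradiction.

It follows that the derivative of the norm at $e_j$ vanishes on $H_j$, so it is the form $z\mapsto\|e_j\|\,z(j)$. If $S\not\subset H_j$, then this form does not vanish on $S$. Hence $t=P_Se_j$ satisfies $\|e_j\|>\|e_j-t\|\ge\|e_j\|\,[1-t(j)]$. □

The next lemma is the main step. If its conclusion fails, then noise in component $i$ creates a drift along $u$. We tilt $u$ slightly, so that updates of component $j$ return the iterate to the boundary while undoing almost none of this drift.

**Lemma 11** *Let $u\in H_j\setminus\{0\}$ and $i\ne j$, and let $S$ be a two-dimensional subspace containing $u$. Then $y\mapsto c_u(e_i-yP_Se_i)$ is affine on $[0,1]$.*

**Proof** By continuity, we may assume that $S\not\subset H_j$. Then $t=P_Se_j$ has $t(j)>0$, so $u$ and $t$ form a basis of $S$. Write $P_Se_i=au+bt$. The claim is immediate if $b=0$, so let $b\ne0$ and define
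$$\psi(y)=c_u(e_i-ybt)-a.$$
We have $\psi(1)=c_u(e_i-P_Se_i)=0$. It suffices to show that $\psi$ vanishes on $[0,1]$. Suppose that it does not.

*The drift.* If $\psi(0)\ne0$, let $\chi$ be uniform on $\{\pm1\}$ and put $D=\frac34\psi(0)$. Otherwise, choose $y_0\in(0,1)$ with $\psi(y_0)\ne0$, let $\chi$ be uniform on $\{\pm1,\pm y_0\}$ and put $D=\frac1{16}\psi(y_0)$. Let $\omega=-\operatorname{sign}D$ and $s=\omega bt$. Consider the half-plane $\{xu+ys:y\ge0\}$ with coordinates $(x,y)$.

The projection of a point onto this half-plane is its projection onto $S$ if the latter is feasible. Otherwise, by convexity, it is the projection onto the boundary line. Thus adding $\omega\chi e_i$ and projecting sends $(x,y)$ to
$$\begin{cases}(x+\omega a\chi,\ y+\chi)&\text{if }y+\chi\ge0,\\ (x+\omega a\chi+\omega\chi\,\psi(y/|\chi|),\ 0)&\text{if }y+\chi<0.\end{cases}$$
Perform this operation twice from $y=0$, with independent copies of $\chi$. In the first case of the definition of $D$, the term $-\omega\psi(0)$ appears with probability $1/2$ in the first operation and $1/4$ in the second. In the other case, the only nonzero term involving $\psi$ arises from the outcome $(y_0,-1)$. In both cases, the expected change in $x$ is
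$$-\omega D=|D|>0.\tag{11}$$

*The instance.* For small $\epsilon>0$, put $u_\epsilon=u+\epsilon^2\operatorname{sign}(s(j))\,e_j$ and $\mathcal K=\{xu_\epsilon+ys:y\ge0\}$. From now on, $(x,y)$ refers to this basis. The samples are independent copies of $\omega\chi e_i$.

A period consists of two updates at $i$, one update at each index other than $i$ and $j$, and $N=\lceil M\epsilon^{-3}\rceil$ updates at $j$. We fix the constant $M$ below. Take $k_0\ge\epsilon^{-4}$. Terms written $o(1)$ tend to zero with $\epsilon$, uniformly in $k_0$ and in the period. If $\alpha\leq\epsilon^4$ is the first step size in a period, then all its step sizes are $\alpha[1+o(1)]$.

*Return to the boundary.* Suppose that a period starts at $(x,0)$ with $x\ge\epsilon$. By (1), the first $n$ updates change each coordinate by $O(\alpha(1+x))$. This is at most $C_1\alpha x/\epsilon$, where $C_1$ does not depend on $\epsilon$, $M$ or $k_0$.

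An update at $j$ from a point $(x',y')$ with $x'>0$ adds $-h\operatorname{sign}(s(j))\,e_j$, where
$$h=\alpha_k\,[\epsilon^2x'+|s(j)|\,y'].$$
The projection of $e_j$ onto $\operatorname{span}\{u_\epsilon,s\}$ tends to $t$, and $c_{u_\epsilon}(e_j)\to0$ by Lemma 10. Consequently, there are three possibilities.

- If the boundary constraint is inactive, then $x'$ changes by $o(1)h$ and $y'$ decreases by $[1/|b|+o(1)]\,h$.
- If $y'=0$, then it remains zero and $x'$ changes by $o(1)h$.
- At most one update in the run takes $y'$ from a positive value to zero. It changes $x'$ by $O(h)$.

By induction over the run, we have $x'=x[1+o(1)]$, $y'\le C_1\alpha x/\epsilon$ and $h=\alpha\epsilon^2x[1+o(1)]$. The values of $h$ therefore add up to $[M+o(1)]\,\alpha x/\epsilon$. With $M=2C_1|b|$, the period ends with $y=0$. Its total change in $x$ is at most $C_2\alpha x/\epsilon$ in absolute value, for a constant $C_2$. In particular, a period that starts with $x>3\epsilon$ ends with $x\ge2\epsilon$.

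*Nonconvergence.* Suppose now that $\epsilon\le x\le3\epsilon$. The run at $j$ changes $x$ by $o(\alpha)$. The updates at indices other than $i$ and $j$ change it by $O(\alpha\epsilon)$. Each of the two updates at $i$ adds $\alpha[\omega\chi+o(1)]\,e_i$. Translating along $u_\epsilon$, rescaling by $\alpha$ and using continuity of the projection, we see from (11) that the expected change in $x$ over the period is $\alpha[|D|+o(1)]$. We fix $\epsilon$ small enough that this is positive and the preceding estimates hold.

Start from $(2\epsilon,0)$, and let $\tau$ be the first period that starts with $x\le\epsilon$. Lemma 2, applied to $x-\epsilon$ with $c=\epsilon$, gives $\mathbb P\{\tau<\infty\}<1$ for large $k_0$. On $\{\tau=\infty\}$, the iterates do not converge to zero. This contradicts the third statement of Proposition 9. □

### 3.2 Proof of Proposition 9

Fix $u\in H_j\setminus\{0\}$. We first show that, for every $i\ne j$,
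$$c_u(z+ae_i)=c_u(z)+a\,c_u(e_i)\qquad\text{for all }z\in\mathbb R^n,\ a\in\mathbb R.\tag{12}$$
This is clear if $e_i$ is a multiple of $u$. Otherwise, let $T=\operatorname{span}\{u,e_i\}$. Every $z$ is the sum of an element of $T$ and a vector $r$ with $P_Tr=0$. It therefore suffices to prove that $c_u(r+ae_i)=a\,c_u(e_i)$ for such $r$.

For small $\epsilon>0$, put $S_\epsilon=\operatorname{span}\{u,e_i-\epsilon r\}$ and $r_\epsilon=r-P_{S_\epsilon}r$. Then
$$e_i-P_{S_\epsilon}e_i=\epsilon r_\epsilon,\qquad c_u(r_\epsilon)=0,\qquad r_\epsilon\to r.$$
Lemma 11 gives $c_u((1-y)e_i+y\epsilon r_\epsilon)=(1-y)\,c_u(e_i)$ for $0<y\le1$. Dividing by $y\epsilon$ yields $c_u(r_\epsilon+ae_i)=a\,c_u(e_i)$ for all $a\ge0$. We let $\epsilon\to0$. Applying the result to $-r$ covers $a<0$, and (12) follows.

By (12) and Lemma 10,
$$c_u(z)=\sum_{i\ne j}z(i)\,c_u(e_i).\tag{13}$$

We now use the following theorem of James [1947]. In a real normed space, write $x\perp u$ if $\|x+au\|\ge\|x\|$ for all real $a$. If the dimension is at least three, and $x\perp u$ and $x'\perp u$ always imply $x+x'\perp u$, then the norm comes from an inner product.

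For $u\neq 0$, the relation $x\perp u$ means that $c_u(x)=0$. Since $\dim H_j=n-1\ge3$, equation (13) shows that the norm on each $H_j$ comes from an inner product. By Lemma 10, distinct unit vectors are orthogonal. Rescale the coordinates so that $\|e_i\|=1$ for every $i$. Then the inner product on each $H_j$ is the standard one, and (13) becomes
$$c_u(z)=\frac{z^\top u}{u^\top u}$$
for every $z\in\mathbb R^n$ and every nonzero $u$ that has a zero component.

Consequently, the derivative of the norm at $z\ne0$ vanishes on all vectors $z(l)\,e_i-z(i)\,e_l$. These vectors span the Euclidean orthogonal complement of $z$. The norm is therefore constant on Euclidean spheres. Undoing the rescaling shows that it is a weighted Euclidean norm. □

## 4 Conclusions

The convergence theorem for max-norm projections onto the increasing vectors extends to convex vectors on at most four equally spaced points. From five points on, no choice among the nearest points restores it, and the same obstruction affects Q-learning. Among smooth and strictly convex norms in dimension at least four, only the weighted Euclidean norms give a guarantee for all closed convex sets.

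Our counterexamples update some components much more often than others, which (A1)–(A3) allow, and they use particular starting points. They do not decide what happens under uniform sampling. Proposition 9 also leaves open dimensions two and three, and norms that are not smooth or not strictly convex.

## A Appendix: Proof of Lemma 1

After translating and rescaling the coordinates, we may assume that $\theta=0$ and that the norm is the standard Euclidean norm. For every $y\in\mathcal K$, the inequality $\|v_{k+1}-y\|\le\|z_k-y\|$ gives
$$\|v_{k+1}-y\|^2\le\|v_k-y\|^2-2\alpha_kv_k(J_k)^2+2\alpha_k\,y(J_k)\,v_k(J_k)+R_k(y),\tag{14}$$
where
$$R_k(y)=2\alpha_k\,[v_k(J_k)-y(J_k)]\,\xi_k+\alpha_k^2\,[\xi_k-v_k(J_k)]^2.$$

We use the theorem of Robbins and Siegmund [1971]. Suppose that nonnegative adapted sequences satisfy $\mathbb E\{X_{k+1}\mid\mathcal H_k\}\le(1+a_k)X_k+b_k-Y_k$ and $\sum_k(a_k+b_k)<\infty$ w.p.1. The theorem states that $X_k$ converges and $\sum_kY_k<\infty$ w.p.1.

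Applying it to (14) with $y=0$ shows that $\|v_k\|$ converges and $\sum_k\alpha_kv_k(J_k)^2<\infty$. The martingale $\sum_k\alpha_kv_k(J_k)\xi_k$ then has summable conditional variances, so it converges. We also know that $\sum_k\alpha_k\xi_ke_{J_k}$ and $\sum_k\alpha_k^2\xi_k^2$ converge. Thus, w.p.1, $\sum_kR_k(y)$ converges for all $y$ simultaneously.

We finish with a limit point argument of the kind used for deterministic projection methods, as in Aharoni and Censor [1989]. Fix such a sample path, and let $y\in\mathcal K$ be a limit point of $\{v_k\}$. For all $v$ in a sufficiently small ball around $y$, we have $y(j)v(j)\le2v(j)^2$ for every $j$. While $v_k$ is in this ball, (14) bounds the increment of $\|v_k-y\|^2$ by $2\alpha_kv_k(J_k)^2+R_k(y)$, which is a term of a convergent series. Starting from late iterates close to $y$, induction shows that the iterates eventually remain in every smaller ball. Hence $v_k\to y$. Finally, (A3) and $\sum_k\alpha_kv_k(J_k)^2<\infty$ force $y=0$. □

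## B Appendix: Proof of Lemma 2

Let $M_0=0$ and
$$M_{t+1}=M_t+\mathbf 1(t<\tau,\ f_t\le2c)\,\big[f_{t+1}-f_t-\mathbb E\{f_{t+1}-f_t\mid\mathcal H_t\}\big].$$
This martingale satisfies $\mathbb E\{M_t^2\}\le\sum_sb_s^2$.

Suppose that $\tau<\infty$ and $f_\tau\le0$, and let $l<\tau$ be the last index with $f_l\ge c$. The first assumption gives $f_l\le2c$, so $f_t\le2c$ for $l\le t<\tau$. The second assumption then gives $M_\tau-M_l\le f_\tau-f_l\le-c$. Hence $\sup_t|M_t|\ge c/2$. By Doob's maximal inequality, this event has probability at most $4c^{-2}\sum_tb_t^2$. □
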